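# Sharp Information and Privacy Thresholds for Blind Matching of Weakly Correlated Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind graph matching seeks the node correspondence between two hidden graphs from observations generated separately on each of them, such as filtered graph signals. We ask how much these observations must reveal when their generating mechanism is arbitrary. We consider two Erdős–Rényi graphs with $n$ nodes, edge density $1/2$, and edge correlation $\rho$. For $\sqrt{\ln n/n}\ll\rho\le(\ln n)^{-100}$, the sharp threshold is $n^{3/2}\sqrt{\ln n}/(2\rho)$ nats per graph. The converse follows from a new data processing inequality involving the *product* of the two amounts of information. In the same range, we obtain the smallest number of noisy graph signals that any filter needs, and the best attainable level of edge differential privacy, $(64\ln n/(n\rho^2))^{1/4}$. Independent edge flipping attains this level, including the constant. The behavior changes when $\rho\ge(\ln n)^{-\beta}$ with $\beta<1/2$: for every $\eta>0$, at most $n^{\eta}$ nonlinear graph signals then give exact matching at privacy level $n^{-1/2+\eta}$, and the exponent $-1/2$ is optimal. All results are asymptotic and place no limit on computation.

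## I. Introduction

Graph matching is the task of identifying corresponding nodes in two related networks. Many methods first summarize each graph separately and then compare the summaries. Examples include eigenvector embeddings [2] and subgraph counts [3], [4].

A second line of research asks when matching is statistically possible. For fully observed dense graphs with edge correlation $\rho$, the threshold is $\rho^2=4\ln n/n$ [5], [6].

Liu, Scaglione, and Wai [1] introduced *blind* graph matching, in which only filtered signals on the graphs are available. They gave a spectral method that avoids topology inference, and sufficient conditions for its success on isomorphic graphs. They proposed two further directions: general filters, and mechanisms that protect privacy. Both lead to the same question. How much of a graph must be disclosed for its nodes to be matched?

The closest results concern particular observation models. Han, Rigollet, and Stepaniants [7] found the minimax rate for aligning two Gaussian samples with a common unknown covariance. Their rate involves the product of the two sample sizes. Huang and Yang [8] studied correlation detection from sampled subgraphs. Such results leave open whether a better filter, embedding, or privacy mechanism could disclose much less.

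For arbitrary mechanisms, the standard tool is the strong data processing inequality [9]. If the observations carry $I_1$ and $I_2$ nats about their graphs, it bounds their shared information by $\rho^2\min\{I_1,I_2\}$. This order is attained when the coordinates are already aligned; see [10], [11] for related problems. It shows that matching needs about $n\ln n/\rho^2$ nats. Combined with information bounds for private protocols [12], it requires a privacy level of order at least $\sqrt{\ln n/n}/\rho$. We show that the unknown labeling makes the true requirements much larger under weak correlation, and we determine them.

### A. Contributions

Our results concern correlated Erdős–Rényi graphs of density $1/2$, observed separately and without interaction.

- **A product inequality.** For $\rho\le(\ln n)^{-100}$, arbitrary observations carry at most $(4+o(1))\rho^2I_1I_2/n^2+o(n)$ nats about the permutation (Theorem 1).
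- **Optimal accuracy.** For such $\rho$, and information budgets of order $o(n^2)$, we find the optimal expected fraction of matched nodes (Theorem 2). When also $n\rho^2/\ln n\to\infty$, this gives sharp thresholds for the numbers of bits and of noisy graph signals (Corollary 1).
- **Optimal privacy.** In the latter range, no edge-private mechanism has a better threshold than independent edge flipping, even if it processes the whole graph (Theorem 3).
- **A change of regime.** For $\rho\ge(\ln n)^{-\beta}$ with $\beta<1/2$, nonlinear graph signals attain the optimal privacy exponent $-1/2$ (Theorem 4). At $\rho=(\ln n)^{-100}$ the optimal exponent is $-1/4$. Thus a polylogarithmic restriction on $\rho$ in Theorem 1 is necessary.

Achievability under weak correlation follows from the known threshold in [5], [6]. The main new step is the converse. It uses a Brownian representation of entropy, as in [13], bounds on scores by information, as in [14], and the graph matrix method of [15]. The signals in Theorem 4 build on the subgraph signatures of [3], [4].

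### B. Organization and Notations

Section II reviews matching with known graphs. Section III gives the blind model and two methods. Section IV proves the main results, and Section V concludes. Technical proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $\ell=\ln n$. The set of unordered node pairs is $\mathcal E$, and $N=|\mathcal E|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Information is measured in nats. Throughout, $n$ is sufficiently large, and "with high probability" (w.h.p.) means with probability tending to one. The relative entropy of a sign with mean $x$ from a uniform sign is
$$\psi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$

## II. Conventional Graph Matching

We represent a graph by a vector in $\{\pm1\}^{\mathcal E}$, where $+1$ indicates an edge. Let the pairs $(a_e,b_e)$ be independent over $e\in\mathcal E$, with
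$$\mathbb E a_e=\mathbb E b_e=0,\qquad \mathbb E a_eb_e=\rho\in(0,1].$$
The graphs $\mathcal G_1$ and $\mathcal G_2$ are obtained by relabeling $\mathbf a$ and $\mathbf b$ with independent uniform permutations $\sigma_1$ and $\sigma_2$. The target is $\pi^\star=\sigma_2\circ\sigma_1^{-1}$. The accuracy of an estimator is
$$\operatorname{acc}(\hat\pi)=\frac1n\,\mathbb E\,|\{j:\hat\pi(j)=\pi^\star(j)\}|.$$

When both graphs are known, one maximizes
$$S(\pi)=\sum_{e\in\mathcal E}(\mathcal G_1)_e(\mathcal G_2)_{\pi(e)}.\tag{1}$$
We need the known recovery threshold with a margin.

**Lemma 1** (cf. [5], [6]). For every $\eta>0$ there is $c>0$ with the following property. If $\rho^2\ge(4+\eta)\ell/n$, then w.h.p.
$$S(\pi^\star)-S(\pi)\ge c\rho kn$$
for all $k$ and all $\pi$ that differ from $\pi^\star$ at $k$ nodes.

*Proof:* See Appendix A. ∎

## III. Blind Graph Matching

### A. System Model

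The matcher sees only two observations, $T_1$ and $T_2$.

**Assumption 1.** Each $T_i$ is generated from $\mathcal G_i$ by a Markov kernel, called a *mechanism*. The two mechanisms use independent randomness.

The mechanisms may differ, may depend on the node labels, and are known to the matcher. We write $I_i=I(\mathcal G_i;T_i)$ and assume that these quantities are finite.

**Example 1 (Graph signals).** The observation consists of $M$ vectors
$$\mathbf y_m=\mathcal H_m(\mathcal G_i,\mathbf x)+\mathbf w_m\in\mathbb R^n,$$
where $\mathbf x$ is an excitation, the filters $\mathcal H_m$ are arbitrary, and the noise is white Gaussian. The linear model of [1], with independent excitations, is a special case. Suppose the average signal power per entry is at most $\mathsf{snr}$ times the noise variance. The Gaussian capacity bound [16] gives
$$I_i\le\tfrac12Mn\ln(1+\mathsf{snr}).\tag{2}$$

**Example 2 (Embeddings).** If $T_i$ is stored in $k$ bits, then $I_i\le k\ln2$. This covers every spectral or learned node embedding of finite precision.

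**Example 3 (Private releases).** A mechanism is $(\varepsilon,\delta)$-*edge-private* [17] if
$$\Pr(T\in\mathcal S\mid\mathcal G)\le e^\varepsilon\Pr(T\in\mathcal S\mid\mathcal G')+\delta$$
for all events $\mathcal S$ and all graphs $\mathcal G,\mathcal G'$ differing in one edge. Smaller $\varepsilon$ means stronger privacy. We take $\delta=n^{-3}$ throughout.

### B. Matching by Edge Flipping

**Algorithm 1**, with parameters $\tau_1,\tau_2\in(0,1)$:

1. Release $\mathcal G_i$ after flipping each sign independently with probability $(1-\tau_i)/2$.
2. Maximize (1) for the released graphs.

The released graphs have correlation $\rho\tau_1\tau_2$, and $I_i=N\psi(\tau_i)$. With $\tau_i=\tanh(\varepsilon/2)$, Step 1 is classical randomized response and is $(\varepsilon,0)$-edge-private.

### C. Matching by Nonlinear Graph Signals

For stronger correlation, we use signals that count small, well-separated graphs.

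**Lemma 2.** Fix $\alpha>0$ and an integer $c\ge2$. There is a family $\mathcal F$ of $M=n^{\alpha-o(1)}\le n^\alpha$ graphs on $[v]$, with $v=o(\ell/\ln\ell)$, such that:

1. Each member is $(c+1)$-connected and has at most $d=(\alpha+o(1))\ell/\ln\ell$ edges.
2. For $H,H'\in\mathcal F$ and a permutation $\tau$ of $[v]$, the graphs $\tau(H)$ and $H'$ differ in more than $c^2$ edges, unless $H=H'$ and $\tau$ is the identity.

*Proof:* See Appendix B. ∎

Let $N_0=(n-1)(n-2)\cdots(n-v+1)$. Define the $n\times M$ signal matrix
$$[\mathbf F(\mathcal G)]_{jH}=N_0^{-1/2}\sum_{\varphi:\,\varphi(1)=j}\ \prod_{e\in\varphi(H)}\mathcal G_e,\tag{3}$$
where $\varphi$ ranges over injections $[v]\to[n]$. Put
$$\Delta=n^{5\alpha-1/2},\qquad\varepsilon=n^{6\alpha-1/2}.$$
Call a graph *unstable* if some edge flip changes $\mathbf F$ by more than $\Delta$ in Frobenius norm. Let $D(\mathcal G)$ be the Hamming distance to the unstable graphs, or $N$ if there are none. The first step below is the propose-test-release device of [18].

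**Algorithm 2**, with parameters $\alpha$ and $c$:

1. Add Laplace noise of scale $2/\varepsilon$ to $D(\mathcal G_i)$. If the result is at most $\sqrt n/16$, release nothing.
2. Otherwise, release $\mathbf F(\mathcal G_i)$ plus independent standard Gaussian entries.
3. Match each row of the first release to the row of the second with which it has the largest inner product.

## IV. Performance Analysis

### A. Information About the Permutation

Put $U=(T_1,\sigma_1)$ and $V=(T_2,\sigma_2)$. Each $T_i$ on its own is independent of $(\sigma_1,\sigma_2)$. Hence $I(\mathbf a;U)=I_1$ and $I(\mathbf b;V)=I_2$, and the chain rule gives
$$I(\pi^\star;T_1,T_2)\le I(\sigma_1,\sigma_2;T_2\mid T_1)\le I(U;T_2\mid\sigma_2)\le I(U;V).\tag{4}$$

We first bound $I(U;V)$ in the *Gaussian model*, where $(a_e,b_e)$ are standard Gaussian weights with correlation $\rho\le\ell^{-98}$. Mutual information is a supremum over finite quantizations, and quantizing $T_i$ cannot increase $I_i$. We may therefore assume that $U$ and $V$ take finitely many values.

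Set $s=1/\ell$ and $r=\rho/s$. Let $\mathbf x_t,\mathbf y_t$ be standard Brownian motions in $\mathbb R^{\mathcal E}$ whose corresponding coordinates have correlation $r$. We realize $\mathbf a$ and $\mathbf b$ by adding independent $\mathcal N(\mathbf 0,(1-s)\mathbf I)$ vectors to $\mathbf x_s$ and $\mathbf y_s$. For $0<t\le s$, define
$$\mathbf g_1=\frac{\mathbf x_t}{\sqrt t},\qquad \mathbf z_1=\frac{\mathbf a-\mathbf x_t}{\sqrt{1-t}},\qquad \mathbf m_1=\mathbb E[\mathbf z_1\mid U,\mathbf g_1].$$
Define $\mathbf g_2,\mathbf z_2,\mathbf m_2$ in the same way from $\mathbf y_t,\mathbf b,V$. The pairs $(\mathbf g_1,\mathbf g_2)$ and $(\mathbf z_1,\mathbf z_2)$ are independent. Their coordinate correlations are $r$ and
$$r_t=\frac{r(s-t)}{1-t}\le r.$$

**Lemma 3.** We have
$$I(U;V)\le r\int_0^s\frac{\mathbb E\langle\mathbf m_1,\mathbf m_2\rangle}{1-t}\,dt.$$

*Proof:* See Appendix C. ∎

We will use a standard bound on conditional means. Suppose $\boldsymbol\xi$ is independent of $W$ and satisfies $\mathbb E e^{\langle\mathbf u,\boldsymbol\xi\rangle}\le e^{\kappa^2\|\mathbf u\|^2/2}$ for all $\mathbf u$. Then
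$$\mathbb E\big\|\mathbb E[\boldsymbol\xi\mid U,W]\big\|^2\le2\kappa^2I(\boldsymbol\xi;U\mid W).\tag{5}$$
Indeed, apply the Donsker–Varadhan inequality to each conditional law, with $\mathbf u$ equal to its mean divided by $\kappa^2$. In particular, $\mathbb E\|\mathbf m_i\|^2\le\min\{2I_i,N\}$.

Now consider the vector field
$$\mathbf u_i(\mathbf g_i,\mathbf z_i)=\mathbb E[\mathbf m_i\mid\mathbf g_i,\mathbf z_i].$$
It is *equivariant*: relabeling its arguments relabels its value. This holds for every mechanism, because a relabeling can be absorbed into the uniform permutation $\sigma_i$. Assumption 1 also gives $\mathbb E\langle\mathbf m_1,\mathbf m_2\rangle=\mathbb E\langle\mathbf u_1,\mathbf u_2\rangle$.

Equivariant fields have a basis indexed by graphs. A *pattern* $H$ is a simple graph with an unordered pair of distinct roots and no isolated non-root vertex. Each edge $f$ carries nonnegative integers $(p_f,q_f)\ne(0,0)$. Write $p(H)=\sum_fp_f$ and $q(H)=\sum_fq_f$. The *degree* of $H$ is $p(H)+q(H)$.

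Let $h_k$ be the orthonormal Hermite polynomials. If $H$ has $v$ vertices, set
$$\boldsymbol\Phi_H(\mathbf g,\mathbf z)=\Big(\frac{n!\,|\mathrm{Aut}(H)|}{(n-v)!}\Big)^{-1/2}\sum_{\varphi}\mathbf e_{\varphi(\mathrm{roots})}\prod_f h_{p_f}(g_{\varphi(f)})\,h_{q_f}(z_{\varphi(f)}).\tag{6}$$
Here $\varphi$ ranges over injections of the vertices into $[n]$, and $\mathbf e_e$ is a coordinate vector. Automorphisms preserve the root pair and the edge labels.

The fields (6) are the normalized orbit sums of the Hermite basis. Taking one pattern from each isomorphism class therefore gives an orthonormal basis of the square-integrable equivariant fields. With $c_i(H)=\mathbb E\langle\mathbf m_i,\boldsymbol\Phi_H(\mathbf g_i,\mathbf z_i)\rangle$, we obtain
$$\mathbb E\langle\mathbf m_1,\mathbf m_2\rangle=\sum_H r^{p(H)}r_t^{q(H)}c_1(H)c_2(H),\qquad\sum_Hc_i(H)^2\le N.\tag{7}$$

Call $H$ *active* if some edge with $q_f\ge1$ lies on a simple path between the roots. The next lemma is the central estimate. Cauchy–Schwarz alone would give only $|c_i(H)|\le\sqrt{2I_i}$.

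**Lemma 4.** If $H$ has degree $1\le d\le\ell$, then
$$|c_i(H)|\le\begin{cases}\ell^{19d}I_i/n+n^{-10},&H\text{ active},\\[2pt] \ell^{19d}\sqrt n,&\text{otherwise}.\end{cases}$$

*Proof:* See Appendix D. ∎

**Theorem 1 (Product inequality).** Suppose Assumption 1 holds and $\rho\le\ell^{-100}$. In both the Erdős–Rényi model and the Gaussian model,
$$I(\pi^\star;T_1,T_2)\le(4+o(1))\frac{\rho^2I_1I_2}{n^2}+o(n).\tag{8}$$
The error terms are uniform over $\rho$ and over all mechanisms.

*Proof:* We first treat the Gaussian model, for all $\rho\le\ell^{-98}$. We separate the terms of (7) as follows.

- The pattern of degree zero contributes nothing, since $\mathbb E\mathbf m_i=\mathbf 0$.
- The only active pattern of degree one has $\boldsymbol\Phi_H=\mathbf z/\sqrt N$. Its coefficient is $\mathbb E\|\mathbf m_i\|^2/\sqrt N\le2I_i/\sqrt N$.
- A pattern of degree $d\le\ell$ has at most $2d+2\le3\ell$ vertices. There are at most $3\ell(9\ell^2)^d\le\ell^{4d}$ such patterns, and Lemma 4 applies to them.
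- Patterns of degree above $\ell$ contribute at most $r^\ell N$ in total.

We use $|c_i(H)|\le\sqrt N$ to absorb the terms involving $n^{-10}$. Since $r\le\ell^{-97}$,
$$\begin{aligned}\mathbb E\langle\mathbf m_1,\mathbf m_2\rangle&\le\frac{4r_tI_1I_2}{N}+\frac{I_1I_2}{n^2}\sum_{d\ge2}(r\ell^{42})^d+n\sum_{d\ge1}(r\ell^{42})^d+r^\ell N\\&\le\frac{4r_tI_1I_2}{N}+\frac{2r^2\ell^{84}I_1I_2}{n^2}+n.\end{aligned}$$
Lemma 3 and $rs=\rho$ now yield
$$I(U;V)\le\frac{2\rho^2I_1I_2}{(1-s)^2N}+\frac{4\rho^3\ell^{86}I_1I_2}{n^2}+2\rho n.$$
Together with (4), this proves (8) for Gaussian weights.

For the Erdős–Rényi model, choose $\rho'$ such that $e^{-s}\sinh(s\rho')=\rho$. Then $\rho'=(1+o(1))\rho/s\le\ell^{-98}$. Take Gaussian weights $\mathbf a',\mathbf b'$ with correlation $\rho'$. Given these, draw independent signs $a_e$ and $b_e$ with means $\sin(\sqrt s\,a'_e)$ and $\sin(\sqrt s\,b'_e)$. The signs are uniform and have correlation $e^{-s}\sinh(s\rho')=\rho$. Thus $T_1,T_2$ are also observations of a Gaussian pair.

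We claim that their information about the Gaussian weights is at most $sI_i$. Suppose an observation depends on $a'_e$ only through $a_e$, and gives $a_e$ the posterior mean $\mu$. The posterior density of $a'_e$ relative to its prior is then $1+\mu\sin(\sqrt s\,a'_e)$. By symmetry, its relative entropy is
$$\mathbb E\,\psi\big(\mu\sin(\sqrt s\,a'_e)\big)\le s\,\psi(\mu),$$
where we used $\psi(\mu y)\le y^2\psi(\mu)$ for $|y|\le1$. Order the pairs in $\mathcal E$. The chain rule and data processing give
$$I(\mathbf a';U)\le\sum_eI(a'_e;U,\mathbf a_{<e})\le s\sum_eI(a_e;U,\mathbf a_{<e})=sI_1.$$
The same holds for $V$. The Gaussian bound with parameters $\rho',sI_1,sI_2$ proves (8). ∎

### B. Matching Accuracy and the Number of Signals

**Theorem 2 (Optimal accuracy).** Suppose Assumption 1 holds and $\rho\le\ell^{-100}$.

1. For all mechanisms and estimators,
$$\operatorname{acc}(\hat\pi)\le(4+o(1))\frac{\rho^2I_1I_2}{n^3\ln n}+o(1).\tag{9}$$
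2. Let $B_1,B_2=o(n^2)$ satisfy $4\rho^2B_1B_2/(n^3\ln n)\to\gamma\in(0,\infty)$. The optimal accuracy subject to $I_i\le B_i$ converges to $\min\{\gamma,1\}$. If $\gamma>1$, Algorithm 1 recovers $\pi^\star$ w.h.p. within these budgets.

*Proof:* Let $X$ be the number of correctly matched nodes. If $\hat\pi$ and $\pi^\star$ were independent, we would have
$$\mathbb E\,n^X\le\sum_{k\ge0}\frac{(n-1)^k}{k!}\le e^n.$$
The Donsker–Varadhan inequality therefore gives
$$\ell\,\mathbb EX\le I(\pi^\star;T_1,T_2)+n.\tag{10}$$
Theorem 1 implies (9).

For the second part, choose $\tau_i$ with $N\psi(\tau_i)=B_i$. Then $\tau_i^2=(4+o(1))B_i/n^2$, and hence
$$(\rho\tau_1\tau_2)^2=(4\gamma+o(1))\ell/n.$$
Lemma 1 settles the case $\gamma>1$. If $\gamma\le1$, fix $0<\theta<\gamma$. Let the first mechanism use budget $B_1/\theta$ with probability $\theta$, and otherwise release nothing. Its information is $B_1$, and the accuracy is at least $\theta-o(1)$. Now let $\theta\uparrow\gamma$. ∎

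For equal budgets, the threshold is
$$I^\star=\frac{n^{3/2}\sqrt{\ln n}}{2\rho}.$$
It satisfies $I^\star=o(n^2)$ in the *weak-correlation regime*
$$n\rho^2/\ln n\to\infty,\qquad\rho\le(\ln n)^{-100}.\tag{11}$$

**Corollary 1 (Bits and signals).** Suppose Assumption 1 and (11) hold. Fix $\mathsf{snr}>0$ and $\lambda>0$. Allow each graph either $\lambda I^\star/\ln2$ bits, or
$$M=\lambda\,\frac{\sqrt{n\ln n}}{\rho\ln(1+\mathsf{snr})}$$
signals as in Example 1. If $\lambda<1$, every method has accuracy at most $\lambda^2+o(1)$. If $\lambda>1$, suitable mechanisms, with nonlinear filters permitted, give exact recovery w.h.p.

*Proof:* The converse follows from (2), Example 2, and (9).

For achievability, fix a small $\theta>0$ and take the flipping channel with information $B=(1+\theta)I^\star$. Let $L$ be its likelihood ratio with respect to the uniform law. Under the channel, $\ln L$ has mean $B$ and variance $O(B)$.

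For each graph, draw an independent list of $\lceil e^{(1+2\theta)B}\rceil$ uniform graphs. Accept each entry with probability $Le^{-(1+\theta)B}$ if this number is at most one, and reject it otherwise. W.h.p. some entry is accepted. The first accepted entry simulates the channel within $o(1)$ total variation, so it suffices to send its index. By averaging, the lists can be fixed.

For small $\theta$, the index fits the bit budget with a constant factor to spare. By the Gaussian channel coding theorem [16], it can also be transmitted in the $Mn$ signal entries with vanishing error. ∎

### C. Analysis of Privacy

**Theorem 3 (Sharp privacy threshold).** Suppose Assumption 1 and (11) hold. Let
$$\varepsilon^\star=\Big(\frac{64\ln n}{n\rho^2}\Big)^{1/4},$$
and take $\varepsilon=\lambda\varepsilon^\star$ for a fixed $\lambda>0$.

1. If $\lambda>1$, Algorithm 1 with $\tau_i=\tanh(\varepsilon/2)$ is $(\varepsilon,0)$-edge-private and recovers $\pi^\star$ w.h.p.
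2. If $\lambda<1$, every estimator based on any two $(\varepsilon,n^{-3})$-edge-private mechanisms has accuracy at most $\lambda^4+o(1)$.

*Proof:* By (11), $\varepsilon\to0$. The graphs released by Algorithm 1 have squared correlation
$$\rho^2\tanh^4(\varepsilon/2)=(4\lambda^4+o(1))\ell/n.$$
Lemma 1 proves the first part.

For the second part, we use the following characterization from [19]. Every $(\varepsilon,\delta)$-private channel on one bit is a post-processing of the channel that discloses the bit with probability $\delta$ and otherwise applies randomized response at level $\varepsilon$. Since the edges are independent,
$$I_i\le\sum_eI\big((\mathcal G_i)_e;T_i\mid(\mathcal G_i)_{\mathcal E\setminus e}\big)\le N\big[\psi(\tanh(\varepsilon/2))+\delta\ln2\big].\tag{12}$$
The right side is $(1+o(1))n^2\varepsilon^2/16$. Substitution in (9) completes the proof. ∎

The next result shows that edge flipping is far from optimal under stronger correlation.

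**Theorem 4 (Stronger correlation).** Fix $0\le\beta<1/2$ and $0<\alpha<1/12$, and suppose $\rho\ge(\ln n)^{-\beta}$. For a sufficiently large constant $c$, Algorithm 2 releases at most $n^\alpha$ signals per graph, is $(n^{6\alpha-1/2},n^{-3})$-edge-private, and recovers $\pi^\star$ w.h.p.

Conversely, under Assumption 1 and for every $\rho$, mechanisms that are $(n^{-1/2},n^{-3})$-edge-private permit only accuracy $o(1)$.

*Proof:* Achievability is proved in Appendix E. For the converse, (12) gives $I(U;V)\le I_1=O(n)$. Apply (4) and (10). ∎

**Remark 1 (Shared randomness).** The converses remain valid if the mechanisms share a seed independent of $(\mathbf a,\mathbf b,\sigma_1,\sigma_2)$, provided that the constraints hold for every value of the seed. One conditions on the seed and uses the uniformity in Theorem 1.

**Remark 2 (Interaction).** Separate generation is essential. In regime (11), take $\varepsilon=C\sqrt{\ell/n}/\rho=C(\varepsilon^\star)^2/8$ for a large constant $C$. Let the first party release its graph by randomized response. Let the second party compute (1) from this release and its own graph, and output $\pi$ with probability proportional to $e^{\varepsilon S(\pi)/4}$. This exponential mechanism is $(\varepsilon,0)$-edge-private [17].

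By Lemma 1, w.h.p. every permutation with $k$ errors has weight at most $n^{-2k}$ relative to $\pi^\star$. The output is therefore correct w.h.p. One round of interaction thus reduces the required privacy level from $\varepsilon^\star$ to $O((\varepsilon^\star)^2)$.

## V. Conclusions

We determined how much two weakly correlated dense random graphs must separately disclose in order to be matched. A product inequality gives the sharp thresholds for information, bits, noisy graph signals, and edge privacy. Under stronger correlation, nonlinear signals improve the privacy exponent to its optimal value $-1/2$.

Three questions remain. We have not located the change of regime within $(\ln n)^{-100}<\rho\le(\ln n)^{-1/2}$, and the exponent $100$ has not been optimized. Our reduction to Gaussian weights does not cover sparse graphs. Finally, we have not shown that any of the thresholds can be attained in polynomial time.

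## Appendix A: Proof of Lemma 1

Assume that $\pi^\star$ is the identity. Let $\pi$ move a set $Q$ of $k$ nodes. Let $\mathcal E_Q$ consist of the pairs meeting $Q$. Its size $N_k$ is at least $k(n-1)/2$ and at least $k(n-k)$.

At most $k/2$ pairs in $\mathcal E_Q$ are fixed by $\pi$. The products $a_ea_{\pi(e)}$ over the other pairs split into three classes, each consisting of independent uniform signs. There are at most $n^k$ permutations moving $k$ nodes. By Hoeffding's inequality and a union bound, w.h.p.
$$\Big|\sum_{e\in\mathcal E_Q}a_ea_{\pi(e)}\Big|=O(k\sqrt{n\ell})=o(N_k)$$
for all $\pi$.

Condition on such an $\mathbf a$ and write $b_e=\rho a_e+\zeta_e$. The $\zeta_e$ are independent and centered, and each has range of length two. We have
$$S(\mathrm{id})-S(\pi^{-1})=(1+o(1))\rho N_k+\sum_{e\in\mathcal E_Q}(a_e-a_{\pi(e)})\zeta_e.$$
Fix $\theta>0$ sufficiently small in terms of $\eta$.

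Suppose $k\le\theta n$. The squared coefficients in the last sum add up to $(2+o(1))N_k$. The probability that the sum is below $-(1-\theta)\rho N_k$ is at most
$$\exp\Big(-\frac{(1-\theta)^2\rho^2N_k}{4+o(1)}\Big)\le n^{-(1+\theta)k}.$$

Suppose $k>\theta n$. The event $\sum_{\mathcal E_Q}a_e\zeta_e<-\theta\rho N_k$ has probability $e^{-\Omega(n\ell)}$, and there are at most $2^n$ sets $Q$. The event $\sum_{\mathcal E_Q}a_{\pi(e)}\zeta_e>(1-2\theta)\rho N_k$ has probability at most
$$\exp\big(-(1-2\theta)^2\rho^2N_k/2\big)\le n^{-(1+\theta)k}.$$

A union bound gives the margin $(\theta-o(1))\rho N_k$ in both cases. ∎

## Appendix B: Proof of Lemma 2

Put $d_0=\alpha\ell/\ln\ell$, $v=\lfloor d_0/\ln^2d_0\rfloor$, and $p=d_0/\binom v2$. Then $pv/\ln v\to\infty$ and $\ln(1/p)=(1+o(1))\ln\ell$. A random graph $G(v,p)$ therefore has $(1+o(1))d_0$ edges and is $(c+1)$-connected w.h.p. [20].

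We next check robust asymmetry, as in [21]. A permutation $\tau$ moving $k$ vertices moves at least $k(v-2)/2$ pairs. These contain at least $k(v-2)/6$ disjoint couples $\{e,\tau(e)\}$. Each couple contains exactly one edge independently with probability $2p(1-p)$. The probability that this happens at most $c^2$ times is $e^{-\Omega(kpv)}$. Summing over $k$ and the at most $v^k$ permutations shows that property 2 holds for $H=H'$ w.h.p.

Each graph with these properties has probability at most $p^{(1-o(1))d_0}=n^{-\alpha+o(1)}$. Hence there are at least $n^{\alpha-o(1)}$ of them. Each lies within $c^2$ edges of a relabeling of at most $v!\,v^{2c^2}=n^{o(1)}$ others. Greedy selection gives the required family. ∎

## Appendix C: Proof of Lemma 3

Discard values of $U$ and $V$ that have probability zero. Let
$$w_{uv}(t,\mathbf x,\mathbf y)=\Pr(U=u,V=v\mid\mathbf x_t=\mathbf x,\mathbf y_t=\mathbf y).$$
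The marginal $p_u=\sum_vw_{uv}$ depends only on $(t,\mathbf x)$. The marginal $q_v=\sum_uw_{uv}$ depends only on $(t,\mathbf y)$.

For $t\le s$, each of these functions is a Gaussian smoothing, with covariance at least $(1-s)\mathbf I$, of a function with values in $[0,1]$. It is therefore smooth and positive. By Cauchy–Schwarz, it satisfies $\|\nabla w\|^2\le w/(1-s)$.

Use the inner product associated with
$$\|(\mathbf f,\mathbf h)\|_r^2=\|\mathbf f\|^2+\|\mathbf h\|^2+2r\langle\mathbf f,\mathbf h\rangle.$$
Define $J_{UV}=\sum_{u,v}\|\nabla w_{uv}\|_r^2/w_{uv}$, and define $J_U,J_V$ likewise from the marginals. The conditional probabilities are martingales. Itô's formula for $w\ln w$ gives
$$-\frac d{dt}I(U;V\mid\mathbf x_t,\mathbf y_t)=\tfrac12\,\mathbb E[J_U+J_V-J_{UV}].\tag{13}$$

Put $\boldsymbol\zeta_{uv}=(\nabla_{\mathbf x}\ln p_u,\nabla_{\mathbf y}\ln q_v)$. Completing the square gives
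$$\frac{\|\nabla w_{uv}\|_r^2}{w_{uv}}\ge2\langle\nabla w_{uv},\boldsymbol\zeta_{uv}\rangle_r-w_{uv}\|\boldsymbol\zeta_{uv}\|_r^2.$$
We have $\sum_v\nabla w_{uv}=(\nabla_{\mathbf x}p_u,\mathbf 0)$ and $\sum_u\nabla w_{uv}=(\mathbf 0,\nabla_{\mathbf y}q_v)$. Summing over $u,v$ therefore yields
$$J_{UV}\ge J_U+J_V-2r\sum_{u,v}w_{uv}\langle\nabla_{\mathbf x}\ln p_u,\nabla_{\mathbf y}\ln q_v\rangle.$$

Differentiating the Gaussian kernel shows that $\nabla_{\mathbf x}\ln p_U=\mathbf m_1/\sqrt{1-t}$, and similarly for $V$. Thus (13) is at most $r\,\mathbb E\langle\mathbf m_1,\mathbf m_2\rangle/(1-t)$.

The conditional information equals $I(U;V)$ at time zero. It vanishes at time $s$, when $\mathbf a$ and $\mathbf b$ are conditionally independent. Integration proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We treat $i=1$ and omit this subscript from vectors. The number of vertices of $H$ satisfies $v\le\min\{4d,3\ell\}$. Call an error *negligible* if it is at most $e^{-\ell^3+O(\ell^2)}$. Such errors remain negligible after multiplication by $n^{O(v)}$, and are below $n^{-10}$.

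**Step 1: Bounded factors.** For $1\le j\le d$, replace $h_j$ by
$$\tilde h_j(x)=h_j(x)\mathbb 1_{\{|x|\le\ell^2\}}-\mathbb E\big[h_j(Z)\mathbb 1_{\{|Z|\le\ell^2\}}\big],$$
where $Z$ is standard Gaussian. Keep $\tilde h_0=1$. The bound $|h_j(x)|\le(|x|+\sqrt j)^j$ gives $|\tilde h_j|\le(4\ell^2)^j$. Also, $\|h_j\|_{L^4}\le3^{j/2}$ gives
$$\|h_j-\tilde h_j\|_{L^2}\le2\cdot3^{j/2}e^{-\ell^4/8}.$$
Each term of (6) is a product of independent factors, and $\mathbb E\|\mathbf m\|^2\le N$. The replacement therefore changes $c_1(H)$ negligibly. Every product is now bounded by $\Lambda=(4\ell^2)^d$.

**Step 2: Separating the edges.** Assign each node of $[n]$ independently and uniformly to a vertex of $H$. Let $V_x$ be the class assigned to $x$. A given injection satisfies $\varphi(x)\in V_x$ for all $x$ with probability $v^{-v}$. The prefactor in (6) is at most $2n^{-v/2}$. Thus, up to a negligible error,
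$$|c_1(H)|\le2v^vn^{-v/2}\max_{(V_x)}|\mathbb E\langle\mathbf m,\boldsymbol\Psi\rangle|,\tag{14}$$
where
$$\boldsymbol\Psi=\sum_{\varphi\in\prod_xV_x}\mathbf e_{\varphi(\mathrm{roots})}\prod_f\tilde h_{p_f}(g_{\varphi(f)})\,\tilde h_{q_f}(z_{\varphi(f)}).$$
Fix a partition. Different edges of $H$ now use disjoint blocks of independent variables.

**Step 3: Active patterns.** Choose an edge $f=\{x,y\}$ with $q_f\ge1$ on a simple path between the roots. Define
$$\boldsymbol\xi=(\tilde h_{q_f}(z_e))_{e\in V_x\times V_y},\qquad\kappa=(4\ell^2)^{q_f}.$$
Let $W$ consist of $\mathbf g$ and the entries of $\mathbf z$ outside this block. Then $\boldsymbol\Psi=\boldsymbol\Gamma\boldsymbol\xi$ for a matrix $\boldsymbol\Gamma$ determined by $W$.

Set $k=\lceil\ell^3\rceil$. We claim that, except with probability $e^{-2k}$,
$$\|\boldsymbol\Gamma\|\le3(2k)^v(\Lambda/\kappa)\,n^{v/2-1}.\tag{15}$$
The proof is the trace argument of [15]. Remove from $\boldsymbol\Gamma$ the diagonal column factor $\tilde h_{p_f}(g_e)$, and call the remaining matrix $\boldsymbol\Gamma_0$. Expand $\mathbb E\operatorname{tr}(\boldsymbol\Gamma_0\boldsymbol\Gamma_0^T)^k$.

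A term is indexed by a cyclic sequence $\varphi_1,\dots,\varphi_{2k}$. Consecutive maps agree alternately on $\{x,y\}$ and on the roots. Its expectation vanishes unless every node pair used by an edge of $H-f$ is used at least twice.

In a surviving term, each vertex of $H$ has at most $k$ distinct images. For $x$, $y$, and the roots, this follows from the agreements. Every other vertex meets an edge of $H-f$, so each of its images occurs at least twice.

Deleting $f$ from the chosen path leaves two vertex-disjoint paths from the roots to $\{x,y\}$, possibly of length zero. If one has length $j$, its $2k$ images form a connected graph with at most $kj$ edges. Its $j+1$ vertices consequently have at most $kj+1$ images in total.

It follows that a surviving term uses at most $k(v-2)+2$ nodes. There are at most $(2k)^{2kv}$ ways to specify which images coincide. Hence the number of surviving terms is at most
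$$(2k)^{2kv}n^{k(v-2)+2}.$$
Bound each factor as in Step 1, apply Markov's inequality, and restore the diagonal factor. Since $e\,n^{1/k}\le3$, this proves (15).

Both $\mathbf m$ and $\boldsymbol\Gamma$ are determined by $(U,W)$. Therefore
$$\mathbb E\langle\mathbf m,\boldsymbol\Psi\rangle=\mathbb E\big\langle\mathbf m,\boldsymbol\Gamma\,\mathbb E[\boldsymbol\xi\mid U,W]\big\rangle.$$
The vector $\boldsymbol\xi$ is independent of $W$. Its entries are independent, centered, and bounded by $\kappa$. Moreover,
$$I(\boldsymbol\xi;U\mid W)\le I(\mathbf g,\mathbf z;U)=I_1.$$
Apply (5) to both $\mathbf m$ and $\mathbb E[\boldsymbol\xi\mid U,W]$. By Cauchy–Schwarz, the event (15) contributes at most
$$6(2k)^v\Lambda\,n^{v/2-1}I_1.$$
Its complement contributes negligibly, because $\|\boldsymbol\Gamma\|$ and $\|\boldsymbol\xi\|$ are always at most $e^{O(\ell^2)}$. The active case follows from (14) and
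$$12(2kv)^v\Lambda\le12(7\ell^4)^{4d}(4\ell^2)^d\le\ell^{19d}.$$

**Step 4: Inactive patterns.** Add an auxiliary edge between the roots. Take the block containing it, meaning the maximal 2-connected subgraph or the bridge itself. Remove the auxiliary edge and call the result the *core*.

Every core edge lies on a simple path between the roots, so it has $q_f=0$. Every edge of $H$ joining two core vertices belongs to the core. Each component left after deleting the core vertices is adjacent to at most one of them.

Sum over the images of all non-core vertices. This gives
$$\boldsymbol\Psi=\sum_{\varphi\text{ on the core}}\mathbf e_{\varphi(\mathrm{roots})}\prod_{f\text{ in the core}}\tilde h_{p_f}(g_{\varphi(f)})\prod_{x\text{ in the core}}\omega_{\varphi(x)}.$$
Components not attached to the core are absorbed into the weights of one root. Thus $\boldsymbol\Psi$ depends on $\mathbf z$ only through at most $n$ weights $\omega_j$, each bounded by $n^v\Lambda=e^{O(\ell^2)}$.

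Round the weights to multiples of $e^{-\ell^4}$. The resulting vector $\boldsymbol\Psi^\circ$ differs negligibly from $\boldsymbol\Psi$. Given $\mathbf g$, it belongs to a fixed set of at most $e^{2n\ell^4}$ vectors. The terms defining $\boldsymbol\Psi$ in Step 2 are orthogonal, so $\mathbb E\|\boldsymbol\Psi\|^2\le n^v\Lambda^2$.

Draw $\mathbf z'$ from the conditional law of $\mathbf z$ given $(U,\mathbf g)$, conditionally independently of $\mathbf z$. Then $\mathbf z'$ is standard Gaussian and independent of $\mathbf g$, and
$$\mathbb E\langle\mathbf m,\boldsymbol\Psi^\circ\rangle=\mathbb E\langle\mathbf z',\boldsymbol\Psi^\circ\rangle.$$
For any $K$ fixed unit vectors, the expected largest squared inner product with $\mathbf z'$ is at most $4\ln(\sqrt2K)$. This follows from $\mathbb Ee^{Z^2/4}=\sqrt2$ and Jensen's inequality.

Apply this bound given $\mathbf g$ to the possible directions of $\boldsymbol\Psi^\circ$. Up to a negligible error, Cauchy–Schwarz gives
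$$|\mathbb E\langle\mathbf m,\boldsymbol\Psi\rangle|\le4\ell^2\sqrt n\;n^{v/2}\Lambda.$$
Substitution in (14) proves the inactive case. ∎

## Appendix E: Proof of Achievability in Theorem 4

We align the two graphs for the analysis. A *copy* is a pair $(H,\varphi)$ appearing in (3). By Lemma 2, distinct copies have distinct edge sets. We use
$$v^v=n^{o(1)},\qquad\ell^d=n^{\alpha+o(1)},\qquad N_0=(1+o(1))n^{v-1}.$$

**Step 1: Fluctuations of the scores.** Expand the inner product of row $i$ of $\mathbf F(\mathbf a)$ and row $j$ of $\mathbf F(\mathbf b)$. Let $R_{ij}$ be the sum of the terms whose two copies are distinct. We show that, for fixed $k$ and sufficiently large $c$,
$$\mathbb ER_{ij}^{2k}=O(M^k).\tag{16}$$

A term of this moment contains $4k$ copies and has coefficient $N_0^{-2k}$. Its expectation is at most one. It vanishes unless every node pair is covered an even number of times.

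First consider terms whose copies can be paired into identical pairs. No pair joins the two copies of the same factor $R_{ij}$. Thus there are at most $k$ free choices of $H$, and these terms contribute $O(M^k)$.

In any other surviving term, remove identical pairs until $q>0$ distinct copies remain. They still cover every node pair evenly. Let $Q$ consist of $i$, $j$, and the nodes lying in at least three remaining copies. We claim that $|Q|>c$.

Suppose not, and take a remaining copy $\Gamma$. Each of its nodes outside $Q$ lies in exactly one other copy. That copy must have exactly the same edges at this node. Since $\Gamma-Q$ is connected, the other copy is always the same, say $\Gamma'$. By symmetry, $\Gamma$ and $\Gamma'$ have the same nodes outside $Q$ and the same edges meeting them.

Both copies have minimum degree above $c$, so each of their nodes has a neighbor outside $Q$. They therefore have the same node set and differ only in edges within $Q$. This contradicts Lemma 2 and proves the claim.

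Let $u$ count the nodes other than $i,j$ in the remaining copies. Counting incidences gives $2u+(c-2)\le q(v-1)$. For fixed members of $\mathcal F$, the number of choices of these copies is thus at most
$$N_0^{q/2}\,n^{-(c-2)/2+o(1)},$$
since there are at most $(qv)^{qv}=n^{o(1)}$ ways for their nodes to coincide. Each removed pair has at most $N_0$ choices. The total contribution is at most $M^{2k}n^{-(c-2)/2+o(1)}$, which is $o(1)$ for large $c$. This proves (16).

**Step 2: Exact matching.** Put $\theta=\alpha(1-2\beta)/4$ and choose $k\ge2/\theta$. By (16), w.h.p.
$$\max_{i,j}|R_{ij}|\le\sqrt M\,n^\theta.$$

Terms with identical copies occur only when $i=j$. For a given $H$, they sum to
$$\frac1{N_0}\sum_{\varphi(1)=i}\ \prod_{e\in\varphi(H)}a_eb_e.$$
Its mean is at least $\rho^d\ge n^{-\alpha\beta-o(1)}$. It is an average of averages over $\lfloor(n-1)/(v-1)\rfloor$ copies that share only the node $i$. The terms in each inner average are independent signs. Jensen's and Hoeffding's inequalities show that w.h.p. it is within $n^{-1/3}$ of its mean, for all $i$ and $H$.

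The identical copies therefore add at least
$$M\rho^d/2\ge\sqrt M\,n^{2\theta-o(1)}$$
to every correct score.

Step 1 also applies with $\mathbf b=\mathbf a$. Hence w.h.p. every row of either signal matrix has squared norm at most $2M$. The Gaussian noise then changes all scores by $O(\sqrt{M\ell})$ w.h.p. Every correct score consequently exceeds every incorrect score.

**Step 3: The stability test passes.** For a nonempty edge set $J$, let $\partial_J\mathbf F$ be the derivative of the multilinear polynomial $\mathbf F$ in the variables of $J$. It vanishes unless $J$ has at most $d$ edges and spans $u\le v$ nodes. Orthogonality of distinct monomials gives
$$\mathbb E\|\partial_J\mathbf F(\mathbf a)\|_F^2\le\frac{Mv^un^{v-u}}{N_0}\le n^{\alpha+1-u+o(1)}.$$

The Bonami inequality [22] states that $\|P\|_{L^p}\le(p-1)^{d/2}\|P\|_{L^2}$ for $p\ge2$ and polynomials of degree at most $d$ in independent uniform signs. By Minkowski's inequality, it also holds for the Frobenius norm of a matrix polynomial. Take $p=\ell^2$. There are $e^{o(\ell^2)}$ relevant sets $J$, so w.h.p. all of them satisfy
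$$\|\partial_J\mathbf F(\mathbf a)\|_F\le n^{2\alpha+(1-u)/2}.\tag{17}$$

Assume (17), and let $\mathbf a'$ differ from $\mathbf a$ in at most $\sqrt n/8$ edges. Expand around $\mathbf a$ the change in $\mathbf F(\mathbf a')$ caused by flipping an edge $e$. The expansion involves sets $J$ consisting of $e$ and some of the differing edges, with coefficients of magnitude at most $2^d$.

At most $(\sqrt n/4)^{u-2}v^{2d}$ of these sets span $u$ nodes. The change therefore has norm at most
$$2^dv^{2d}\,n^{2\alpha-1/2}\sum_{u\ge2}4^{2-u}\le n^{4\alpha-1/2+o(1)}\le\Delta.$$
Thus $D(\mathbf a)>\sqrt n/8$ w.h.p., and likewise for $\mathbf b$. Since $\varepsilon\sqrt n\to\infty$, both tests pass w.h.p.

**Step 4: Privacy for every input.** Take two graphs differing in one edge. Suppose first that their signal matrices differ by at most $\Delta$ in Frobenius norm. The test is $(\varepsilon/2,0)$-private because $D$ changes by at most one. Standard Gaussian noise gives $(\varepsilon/2,\delta)$-privacy for this pair whenever
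$$\Delta\sqrt{2\ln(1.25/\delta)}<\varepsilon/2<1$$
[17, Theorem A.1], which holds here. Composition gives $(\varepsilon,\delta)$-privacy for the pair.

Otherwise, both graphs are unstable. Each passes the test with probability at most $e^{-\varepsilon\sqrt n/32}\le\delta$. Their output laws are then within $\delta$ in total variation. This completes the proof. ∎
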